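# When Supplementary Variables Improve the No-Assumption Bounds: A Graphical Criterion for Continuous or Mismeasured Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When a binary treatment, $B$, is a confounded cause of an outcome, $C\in[0,1]$, data on $(B,C)$ confine the average causal effect only to an interval of width one. Supplementary variables are recorded in order to do better. For directed acyclic graphs with any pattern of unobserved variables, a condition is given here which is necessary and sufficient for an improvement to be possible in two settings. The first concerns sharp bounds when the supplementary variables are recorded with unrestricted error and the outcome has no children. The second concerns uniformly valid confidence sets when all recorded variables other than $B$ are continuous and no smoothness is assumed.

If the condition fails, there is no improvement at any distribution. If it holds, there are distributions at which the sign of the effect can be established. The condition can be checked in polynomial time. It admits three types of instrument, of which one extends the classical notion and two rely on side effects of the treatment. For the first two types, there are distributions at which the effect is determined to any prescribed accuracy.

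## 1 Introduction

Ramsahai (2008) treats instruments, covariates and intermediate variables as instances of one idea, the *supplementary variable*. He shows that bounds based on an instrument fall back to the no-assumption bounds of Robins (1989) and Manski (1990) once randomisation is dropped. He also points out that his polytope technique finds only linear constraints and may find nothing for a given graph. This raises the question of which graphs allow supplementary variables to improve on the no-assumption bounds at all.

The opposite extreme is well understood, since Shpitser and Pearl (2006) characterise the graphs in which an effect is point identified. Between the extremes, results concern particular graphs or methods of computation. Sharp bounds for the instrumental model are due to Balke and Pearl (1997) and, for categorical variables, to Song et al. (2024). Duarte et al. (2024) compute bounds numerically for a given discrete graph and distribution, and Bellot (2026) gives a graphical criterion for the computation to be linear. Evans (2012) gives a sufficient condition for non-trivial bounds on a controlled direct effect.

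For continuous variables there is a further difficulty. Robins and Ritov (1997) show that adjustment for a continuous covariate admits no uniformly consistent estimator without further assumptions, although the effect is identified (cf. Aronow et al., 2021). Related impossibility results hold for conditional independence (Shah and Peters, 2020; Boeken et al., 2026) and for the validity of an instrument with a continuous treatment (Gunsilius, 2021). None of these results says, for a general graph, whether the no-assumption bounds can be beaten.

### 1.1 Overview

The treatment is binary and the outcome lies in $[0,1]$ throughout. The contributions are

- A necessary and sufficient graphical condition for the sharp bounds to be narrower than the no-assumption bounds at some distribution, when the treatment is the only recorded variable with children.
- A proof that the same condition decides, for an arbitrary graph with continuous outcome and supplementary variables, whether a confidence set which is valid without smoothness assumptions can improve on those bounds.
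- A division of the graphs which satisfy the condition into three types. For two of them, some distributions determine the effect to any prescribed accuracy.

The results are stated in §2. Necessity of the condition is proved in §3 and sufficiency, which is the main work, in §4. Sampling variability is treated in §5 and limitations are discussed in §6.

## 2 Instrumental graphs

### 2.1 Causal models

Let $\mathcal G$ be a finite directed acyclic graph (DAG). The vertices in a set $\mathcal V$ are recorded and the rest are unobserved. The treatment $B\in\mathcal V$ takes values in $\{0,1\}$. All other recorded variables, including the outcome $C$, take values in $[0,1]$. Unobserved variables may have any standard Borel state spaces.

A *causal model* specifies a conditional distribution for each vertex given its parents. Intervention, written $(\cdot\,\|\,B=b)$, replaces the conditional distribution of $B$ by a point mass. The *law* of a model is the distribution of the recorded variables and its *effect* is

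$$\mathrm{ACE}(B\to C)=\mathbb E(C\,\|\,B=1)-\mathbb E(C\,\|\,B=0).$$

A model with law $P$ has its effect in the no-assumption interval

$$[\ell(P),\ \ell(P)+1],\qquad \ell(P)=\mathbb E(BC)-\mathbb E\{(1-B)C\}-\mathbb P(B=1). \tag{2.1}$$

This interval always contains zero.

A model is *regular* if its law has a strictly positive density, with respect to counting measure for $B$ and Lebesgue measure for the other recorded variables. Fix $\alpha\in(0,1)$. A closed set computed from $n$ independent observations is *honest* if it contains the effect with probability at least $1-\alpha$ under every regular model.

### 2.2 Graphical criterion

Let $\mathcal G^-$ be $\mathcal G$ with the edges out of $B$ deleted. A vertex $s$ *reaches* a vertex $V$ if there is a directed path from $s$ to $V$ in $\mathcal G^-$, possibly of length zero. Let $R(s)$ be the set of recorded vertices which $s$ reaches. A subset of $\mathcal V$ is *linked* if it is contained in some $R(s)$, where $s$ may be recorded or unobserved.

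It is assumed throughout that $B$ is an ancestor of $C$ and that $\{B,C\}$ is linked. Otherwise the effect is zero or is an unconfounded difference of means. Let $\mathcal D$ be the set of recorded proper descendants of $B$ in $\mathcal G$, and let

$$\mathcal N=\{V\in\mathcal V\setminus\{B\}:\ \{V,B\}\text{ is linked}\},\qquad \mathcal M=\mathcal N\setminus\mathcal D .$$

Thus $C\in\mathcal N\cap\mathcal D$.

**Definition 2.1. (instrumental graph)** *$\mathcal G$ is instrumental if both of the following hold.*

- *(I) There is a linked set $F$ containing $B$ such that $F\cup\{C\}$ is not linked.*
- *(II) At least one of $\mathcal N$ and $\mathcal M\cup\{B,C\}$ is not linked.*

In (I) it is enough to try the sets $F=R(s)$, so the definition can be checked in time cubic in the number of vertices. A graph is instrumental exactly when it is of at least one of the following types.

- **Type (a).** For some $A\subseteq\mathcal M$, the set $A\cup\{B\}$ is linked and $A\cup\{B,C\}$ is not.
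- **Type (b).** Condition (I) holds and $\mathcal N$ is not linked.
- **Type (c).** Condition (I) holds and $\mathcal M\cup\{B\}$ is not linked.

Each type implies (I) and (II). Conversely, an instrumental graph which is not of type (b) or (c) is of type (a) with $A=\mathcal M$.

**Theorem 2.2. (sharp bounds under measurement error)** *Suppose that $B$ is the only recorded variable with children.*

*(i) If $\mathcal G$ is not instrumental and $P$ is the law of a causal model, then every value in Eq.(2.1) is the effect of a causal model with law $P$.*

*(ii) If $\mathcal G$ is instrumental, there are $\gamma>0$ and a causal model with finitely supported law $Q$ such that all causal models with law $Q$ have effect at least $\gamma$.*

*(iii) If $\mathcal G$ is of type (a) or (b), then for any $\theta\in[-1,1]$ and $\eta>0$ there is a causal model with finitely supported law $Q$ such that all causal models with law $Q$ have effect within $\eta$ of $\theta$.*

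Any graph in which $C$ has no children is put into this form by making each supplementary variable unobserved and giving it one recorded child, its measurement. This does not alter the linked sets. The next theorem needs no restriction on children.

**Theorem 2.3. (honest inference with continuous variables)**

*(i) If $\mathcal G$ is not instrumental, then for every $n$, every honest set $\hat I$ and every regular model, with law $P$,*

$$P^n(\theta\in\hat I)\ge 1-\alpha\qquad\text{for all }\theta\in[\ell(P),\ell(P)+1].$$

*In particular, the expected Lebesgue measure of $\hat I$ is at least $1-\alpha$.*

*(ii) If $\mathcal G$ is instrumental, there are honest intervals $\hat I_n$, a number $\gamma>0$ and a regular model under which $\mathbb P(\hat I_n\subseteq[\gamma,1])\to1$.*

*(iii) If $\mathcal G$ is of type (a) or (b), then for any $\theta\in[-1,1]$ and $\eta>0$ there is a regular model under which the same intervals satisfy $\mathbb P(\hat I_n\subseteq[\theta-\eta,\theta+\eta])\to1$.*

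A *side effect* is a member of $\mathcal D\setminus\{C\}$ which is not an ancestor of $C$.

**Corollary 2.4. (graphs without side effects)** *A graph without side effects is instrumental if and only if it is of type (a). For such graphs Theorem 2.3 also holds with a binary outcome, if counting measure is used for $C$ and $\theta\in\{-1,0,1\}$ in part (iii).*

### 2.3 Illustrations for specific graphs

In Table 2.1, vertices written with $U$ or $H$ are unobserved and $i=1,2$. Rows 3 to 8 also contain the edges $B\to C$ and $B\leftarrow U\to C$.

| | Edges | Instrumental? |
|---|---|---|
| 1 | $X\to B\to L\to C$, $X\to C$ | no, (I) fails |
| 2 | $B\to L\to C$, $B\leftarrow U\to C$ | no, (I) fails |
| 3 | $A\to B$ | type (a) |
| 4 | $A\to B$, $A\leftarrow X\to C$ | no, (I) fails |
| 5 | $H\to\{A_1,A_2,B\}$, $U_i\to\{A_i,B,C\}$ | type (a) |
| 6 | $B\to W$, $B\leftarrow H\to W$ | type (b) only |
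| 7 | row 6 and $W\leftarrow H'\to C$ | no, (II) fails |
| 8 | row 7 and $H'\to X_i$, $U_i\to\{X_i,B,C\}$ | type (c) only |

Table 2.1: The criterion for some graphs.

Row 1 is the graph in which Ramsahai (2008, Ch. 6) compares a covariate with an intermediate variable. The effect is identified by three different formulae, yet without smoothness no honest set improves on Eq.(2.1). In row 5, two variables which are each confounded form an instrument together. In row 8, neither the side effect $W$ nor the pair $(X_1,X_2)$ is of use alone, but together they can establish the sign of the effect.

The constraints of the graph in row 6 were studied by Evans (2012, 2016) and Lauand et al. (2023). There $W$ and $C$ are independent under intervention on $B$. Such independence cannot be relied on in general. In row 8, for instance, all recorded variables other than $B$ share an unobserved parent.

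## 3 Source models

This section introduces a class of models which depends on the graph only through $\mathcal D$ and the sets $R(s)$. It then shows that Eq.(2.1) is sharp in this class when the graph is not instrumental.

### 3.1 Definition and finite reduction

**Definition 3.1. (source model)** *A source model has independent variables $\lambda_s$, one for each vertex $s$, with values in standard Borel spaces. The source $\lambda_s$ is said to reach the members of $R(s)$.*

- *$B$ is a binary function of the sources which reach it.*
- *For each recorded $V\ne B$ there are functions $V(0),V(1)\in[0,1]$ of the sources which reach $V$, and they are equal unless $V\in\mathcal D$.*

*The law of the model is the joint distribution of $B$ and the variables $V=V(B)$. Its effect is $\mathbb E\{C(1)-C(0)\}$.*

Every causal model gives a source model with the same law and effect. Write each variable as a function of its parents and an independent uniform variable $\lambda_s$, pass the value $b$ to the children of $B$, and substitute recursively.

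A source may have several independent components. Hence, for any linked set, a new independent variable can be made available to all of its members.

The following lemma is due to Rosset, Gisin and Wolfe (2018).

**Lemma 3.2. (finite sources)** *Consider finitely many variables with fixed finite ranges, each a function of a prescribed subset of finitely many independent sources. The set of their possible joint distributions is compact, and each of its members arises from finite-valued sources.*

**Proof of lemma 3.2.** The joint distribution is an average of the conditional distributions given one source. By Carathéodory's theorem it is a mixture of at most $d$ of them, where $d$ is the size of the joint range. That source can therefore be replaced by one with $d$ values. Once every source has been treated in this way, the set is a finite union of continuous images of products of simplices. □

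Values of probability zero are always removed from finite sources, so that almost sure statements hold at every point. A variable which is a function of each of several sets of sources is then a function of their intersection.

### 3.2 Graphs which are not instrumental

The second construction below is related to the merging of latent variables in Evans (2016).

**Theorem 3.3. (sharpness of the no-assumption bounds)** *If $\mathcal G$ is not instrumental and $P$ is the law of a source model, then every value in Eq.(2.1) is the effect of a source model with law $P$.*

**Proof of theorem 3.3.** It is first shown that $P$ arises from a source model in which $B$ is a function of sources which reach $C$. This is trivial if $B$ is constant, so assume that it is not.

Suppose that (I) fails. For each $s$ with $B\in R(s)$ there is an $s'$ with $R(s)\cup\{C\}\subseteq R(s')$. Move all such sources simultaneously, making $\lambda_s$ a component of the source at $s'$. Every variable can still be computed, and every source used by $B$ now reaches $C$.

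Suppose instead that (II) fails. Let $\Lambda$ be the collection of sources which reach $B$. Apart from $B$, only members of $\mathcal N$ depend on $\Lambda$. Discard $\Lambda$ and draw three new independent variables,

$$B'\sim\mathbb P(B),\qquad \Lambda_0\sim\mathbb P(\Lambda\mid B=0),\qquad\Lambda_1\sim\mathbb P(\Lambda\mid B=1).$$

Make $B'$ available to the linked set $\mathcal M\cup\{B,C\}$ and $(\Lambda_0,\Lambda_1)$ available to the linked set $\mathcal N$. Let the treatment equal $B'$. For $V\in\mathcal N\cap\mathcal D$, compute $V(b)$ with $\Lambda_b$ in place of $\Lambda$. For $V\in\mathcal M$, compute $V$ with $\Lambda_{B'}$ in place of $\Lambda$. The pair $(B',\Lambda_{B'})$ has the distribution of $(B,\Lambda)$ and is independent of the remaining sources, so the law is still $P$.

In either case $C(b)$ may now be replaced by

$$C(b)\,\mathbb 1\{B=b\}+t_b\,\mathbb 1\{B\ne b\},\qquad t_0,t_1\in[0,1]. \tag{3.1}$$

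The law is unchanged and the effect is $\ell(P)+t_1\mathbb P(B=0)+(1-t_0)\mathbb P(B=1)$, which takes every value in Eq.(2.1). □

## 4 Bounds in instrumental graphs

Distances between laws are measured by the Wasserstein distance $d$ for the maximum norm. It metrises weak convergence, since the sample space is compact.

**Theorem 4.1. (informative laws)**

*(i) If $\mathcal G$ is instrumental, there are $\gamma,\delta>0$ and a source model with finitely supported law $Q$ such that every source model with law within $\delta$ of $Q$ has effect at least $\gamma$.*

*(ii) If $\mathcal G$ is of type (a) or (b), then for any $\theta\in[-1,1]$ and $\eta>0$, $Q$ and $\delta$ can instead be chosen so that all these effects are within $\eta$ of $\theta$.*

To prove Theorem 4.1, the device of Eq.(3.1) must be excluded. This requires a law under which the sources of the outcome cannot determine the treatment. The difficulty is that the descendants of $B$ see its value and can use it to imitate a common cause which they do not have. Two general lemmas are given in §4.1 and §4.2, and the three types are then taken in turn.

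### 4.1 Revealing events

An event is *revealing* if it is determined by the sources which reach $C$ and $B=0$ almost surely on it. For a finitely supported law $Q$ of a source model, let $\pi(Q)$ be the supremum of the probabilities of revealing events, over all source models with law $Q$. Thus $\pi(Q)\le Q(B=0)$.

Values of $V(b)$ outside the support of $V$ can be replaced by a value in the support without changing the law. Lemma 3.2, with the indicator of the event as an extra variable, then shows that $\pi(Q)$ is attained by an event $E$ in a model with finite sources.

Call a source *confounding* if it reaches both $B$ and $C$. Suppose that $\omega\in E$ and that $\omega'$ agrees with $\omega$ on the confounding sources. The point which takes the sources reaching $C$ from $\omega$, and the others from $\omega'$, lies in $E$ and has the same value of $B$ as $\omega'$. Hence $B(\omega')=0$. By maximality, $E$ is determined by the confounding sources alone. Such a model and event will be called *extremal*.

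**Lemma 4.2. (stability)** *Suppose that $|C-c_B|\le\eta$ almost surely under $Q$, where $c_0,c_1\in[0,1]$ and $\eta\ge0$. If source models with effects $\theta_k$ have laws converging to $Q$, then*

$$\limsup_k|\theta_k-(c_1-c_0)|\le 2\eta+Q(B=1)+\pi(Q). \tag{4.1}$$

**Proof of lemma 4.2.** In each model, $\mathbb E|C(0)-c_0|\le\mathbb E|C-c_B|+\mathbb P(B=1)$. The limit of the right side is at most $\eta+Q(B=1)$.

Fix $\epsilon>0$ and let $E_k$ be the event $\{|C(1)-c_1|\ge\eta+\epsilon\}$ in the $k$th model. It is determined by the sources which reach $C$, and $\mathbb P(E_k\cap\{B=1\})\to0$ by weak convergence.

Round each $V(b)$ to a nearest point of the support of $V$ under $Q$. Rounding is continuous at those points, so the laws of the rounded models converge to $Q$. By Lemma 3.2, every subsequence has a further subsequence along which the rounded variables and the indicator of $E_k$ converge in distribution to those of a source model with law $Q$ and a revealing event. Hence $\limsup_k\mathbb P(E_k)\le\pi(Q)$.

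Since $\mathbb E|C(1)-c_1|\le\eta+\epsilon+\mathbb P(E_k)$ and $\epsilon$ is arbitrary, Eq.(4.1) follows. □

### 4.2 Agreement between recorded variables

For a non-empty subset $A$ of a product of $m$ finite probability spaces, let $A^{(j)}$ be the set of points which agree with some point of $A$ outside coordinate $j$. The inequality of Loomis and Whitney (1949), in its form for product measures (Finner, 1992), is

$$\mathbb P(A)^{m-1}\le\prod_{j=1}^m\mathbb P\{A^{(j)}\}. \tag{4.2}$$

Fix a set $F$ as in (I), and let $F^-=F\setminus\{B\}$ and $f=|F^-|$. Then $F^-\subseteq\mathcal N\setminus\{C\}$, and $f\ge1$ because $\{B,C\}$ is linked. Call a source *full* if it reaches every member of $F^-$. No confounding source is full, because $F\cup\{C\}$ is not linked.

**Lemma 4.3. (agreement)** *In a model with finite sources, let $E$ be a non-empty event, determined by the confounding sources, on which $B=0$. Let $S$ be a variable which is a function of $V$ for each $V\in F^-$ separately. Then there are an event $E'\subseteq E$, determined by the sources which are not full, and a function $S^*$ of the full sources, such that $S=S^*$ on $E'$ and*

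$$\mathbb P(E')\ge\mathbb P(E)^f,\qquad \mathbb P(E\setminus E')\le\{1-\mathbb P(E')\}^{1+1/f}. \tag{4.3}$$

**Proof of lemma 4.3.** Divide the sources which are not full into blocks indexed by $V\in F^-$, so that no source in block $V$ reaches $V$. An empty block is a one-point space. Regard $E$ as a subset of the product of the $f$ blocks.

Join two points of $E$ if they differ in only one block. Let $E_1,E_2,\ldots$ be the connected components, with probabilities $p_1\ge p_2\ge\cdots$. On $E$, each $V\in F^-$ equals $V(0)$, which does not depend on block $V$. For fixed full sources, $S$ is therefore constant on each component. Take $E'=E_1$ and let $S^*$ be the value of $S$ there.

For each $V$ the sets $E_1^{(V)},E_2^{(V)},\ldots$ are disjoint. From Eq.(4.2) and the inequality between geometric and arithmetic means,

$$\sum_jp_j^{1-1/f}\le\frac1f\sum_{V\in F^-}\sum_j\mathbb P\{E_j^{(V)}\}\le1 .$$

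It follows that $\mathbb P(E)=\sum_jp_j\le p_1^{1/f}$, and that

$$\sum_{j\ge2}p_j\le(1-p_1)^{1/f}\,(1-p_1^{1-1/f})\le(1-p_1)^{1+1/f}.$$

□

In the constructions below, $\eta\in(0,1)$ and $c_0,c_1\in[0,1]$ are given. A variable *records* a finite list of quantities if it is a fixed injective function of that list. Recorded variables which are not mentioned are constant.

### 4.3 Type (a)

Draw a bit which equals one with probability $\eta$ and make it available to $A\cup\{B\}$. Let $B$ and all members of $A$ equal this bit, and let $C(b)=c_b$. Call the law $Q$.

In an extremal model for $Q$, $B$ equals each member of $A$, and no member of $A$ is in $\mathcal D$. So $B$ is a function of the sources which reach all of $A\cup\{B\}$ (cf. Steudel and Ay, 2015). None of these reaches $C$. Thus $B$ is independent of every revealing event, and

$$Q(B=1)=\eta,\qquad\pi(Q)=0. \tag{4.4}$$

### 4.4 Type (b)

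Here it is only known that each source misses some member of $\mathcal N$. This is the "number on the forehead" pattern of Chandra, Furst and Lipton (1983). The next lemma gives a small set of values which such variables cannot avoid. Write $[K]=\{1,\ldots,K\}$.

**Lemma 4.4. (unavoidable set)** *Let $\mathcal I$ be a set of size $m\ge2$, and let $\eta\in(0,1)$ and $a\ge1$. There are an integer $K$ and a set $O\subseteq[K]^{\mathcal I}$, with $|O|\le\eta K^m$, which have the following property. Let $\omega_i$, $i\in\mathcal I$, be independent and finite-valued. Let each $S_i\in[K]$ be a function of $(\omega_j)_{j\ne i}$, with $\mathbb P(S_i=s)\le a/K$ for all $s$. Then*

$$\mathbb P\{(S_i)_{i\in\mathcal I}\in O\}>0 .$$

The proof is in Appendix A.

Let $\mathcal I=\{0\}\cup(\mathcal N\setminus F^-)$, which contains $0$ and $C$. Take $K$ and $O$ from Lemma 4.4 with $a=\eta^{-f}$. Define a source model from independent variables $S_i$, $i\in\mathcal I$, each uniform on $[K]$.

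- $S_0$ is available to $F$ and is recorded by every member of $F^-$.
- For $V\in\mathcal N\setminus F^-$, $S_V$ is available to $\{V,B\}$. It is recorded by $V$ if $V\ne C$.
- $C(b)$ records $S_C$, using values within $\eta$ of $c_b$.
- $B=1$ exactly when $(S_i)_{i\in\mathcal I}\in O$.

Call the law $Q$. Each $S_i$ is a function of the recorded variables, so it is defined in any model with law $Q$. It is claimed that

$$Q(B=1)\le\eta,\qquad\pi(Q)\le\eta. \tag{4.5}$$

The first inequality follows from the size of $O$. For the second, suppose that an extremal event has $\mathbb P(E)>\eta$. Apply Lemma 4.3 with $S=S_0$ to obtain $E'$ with $\mathbb P(E')\ge\eta^f$.

Let $\omega_0$ be the collection of sources which are not full. Since $\mathcal N$ is not linked, every full source misses some $V\in\mathcal N\setminus F^-$. Divide the full sources accordingly into blocks $\omega_V$, so that no source in $\omega_V$ reaches $V$.

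Now condition on $E'$. The blocks remain independent, because $E'$ is determined by $\omega_0$. The variable $S_0=S^*$ does not depend on $\omega_0$. Since $B=0$, each $S_V$ is a function of $V(0)$ and does not depend on $\omega_V$. Also $\mathbb P(S_i=s\mid E')\le\eta^{-f}/K$. By Lemma 4.4, $(S_i)_{i\in\mathcal I}$ lies in $O$ with positive conditional probability. This contradicts $B=0$ on $E'$ and proves Eq.(4.5).

### 4.5 Type (c)

Let $\mathcal X\subseteq\mathcal M$ be minimal such that $\mathcal X\cup\{B\}$ is not linked. It has at least two members, by the definition of $\mathcal N$. Choose $X\in\mathcal X$ and let $\mathcal Y=\mathcal X\setminus\{X\}$. Both $\{X,B\}$ and $\mathcal Y\cup\{B\}$ are linked.

Choose $\sigma\in(0,1/8]$ so small that $(f\sigma)^{1+1/f}\le\sigma/8$. Define a source model from three independent bits.

- $S$ has mean $\sigma$, is available to $F$ and is recorded by every member of $F^-$.
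- $T$ has mean $\sigma$, is available to $\mathcal Y\cup\{B\}$ and is recorded by every member of $\mathcal Y$.
- $Z$ has mean $1/2$, is available to $\{X,B\}$ and is recorded by $X$.

A variable with two roles records both of its bits. The outcome has none of these roles. Let

$$B=Z\max(S,T),\qquad C(b)=b,$$

and call the law $Q$. It is claimed that

$$\pi(Q)<Q(B=0). \tag{4.6}$$

Suppose not. In an extremal model, $E=\{B=0\}$, so $B$ is a function of the confounding sources. Apply Lemma 4.3 to $S$. Since $\mathbb P(B=1)\le\sigma$, Eq.(4.3) gives

$$\mathbb P(E')\ge1-f\sigma,\qquad\mathbb P(E\setminus E')\le\sigma/8 .$$

However $\mathbb P(S=1,B=0)=\sigma/2$, so $S^*=1$ for some value of the full sources.

Let $Z'$ be $Z$ evaluated with the full sources fixed at that value. Fixing them changes neither $B$ nor $E'$, and the relation $B=Z\max(S,T)$ holds at every point. Hence $Z'=1$ when $B=1$, and $Z'=0$ on $E'$. It follows that $\mathbb P(Z'\ne B)\le\sigma/8$.

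By averaging, all remaining sources which are not confounding can also be fixed so that the resulting variable $Z''$ satisfies $\mathbb P(Z''\ne B)\le\sigma/8$. Since $X\notin\mathcal D$, the variable $Z''$ is a function of sources which reach both $X$ and $B$.

No member of $\mathcal Y$ is in $\mathcal D$, so $T$ is a function of the sources which reach all of $\mathcal Y$. No source reaches all of $\mathcal X\cup\{B\}$, and therefore $T$ and $Z''$ are independent. Thus

$$\frac\sigma2=\mathbb P(B=1,T=1)\le\sigma\,\mathbb P(Z''=1)+\frac\sigma8\le\frac{9\sigma^2}{8}+\frac\sigma8<\frac\sigma2 .$$

This contradiction proves Eq.(4.6).

### 4.6 Sharp bounds

**Proof of theorem 4.1.** For types (a) and (b), choose $c_0,c_1$ with $c_1-c_0=\theta$. By Eqs.(4.4) and (4.5), the right side of Eq.(4.1) is at most $4\eta$. Hence all source models with law in some neighbourhood of $Q$ have effect within $5\eta$ of $\theta$. Rescaling $\eta$ proves (ii), and taking $\theta=1$ proves (i) for these types.

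For type (c), use Lemma 4.2 with $c_0=0$, $c_1=1$ and $\eta=0$. It gives

$$\liminf_k\theta_k\ge Q(B=0)-\pi(Q),$$

which is positive by Eq.(4.6). Part (i) follows with $\gamma$ equal to half of this number. □

**Proof of theorem 2.2.** Every source model is realised by a causal model. Let each unobserved vertex take as its value the list of sources at the vertices which reach it, together with $B$ if it is a descendant of $B$. All parents in the graph are unobserved or equal to $B$, so each vertex can compute its value from its parents and its own source. The law and effect are preserved. The result now follows from Theorems 3.3 and 4.1. □

## 5 Sampling variability

In a general graph, a recorded variable does not automatically pass its sources on to its children. A continuous variable can do so through its fine digits, in a way which a sample of fixed size cannot detect. This device is taken from Robins and Ritov (1997) and Shah and Peters (2020), and is applied here at every vertex.

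**Lemma 5.1. (imitation by regular models)** *Let a source model have law $P$ and effect $\theta$, and let $n\ge1$ and $\epsilon>0$. There is a finite, non-empty family of regular causal models, with laws $P_\xi$, such that each effect is within $\epsilon$ of $\theta$ and $d(P_\xi,P)\le\epsilon$. If $P$ has a density, the family can also be chosen so that the average of the $P_\xi^n$ is within $\epsilon$ of $P^n$ in total variation.*

**Proof of lemma 5.1.** Let $v=|\mathcal V|$. Divide $[0,1]$ into $k$ equal cells and replace each $V(b)$ by the index of its cell. By Lemma 3.2, the sources can be taken to be finite without changing the joint distribution of $B$ and these indices.

The *message* of a vertex $s\ne B$ lists the sources at the vertices which reach $s$, together with the value of $B$ if $s$ is a descendant of $B$. A vertex can assemble its message from its own source, the messages of its parents, and $B$ if $B$ is a parent. Any conflict between messages is settled by a fixed rule. The treatment is computed from its own source and its parents' messages. An unobserved vertex takes its message as its value.

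For a recorded $V\ne B$, number the possible messages $0,\ldots,q_V-1$. Divide each cell into $w$ equal intervals and each interval into $q_V$ equal pieces. A *key* $\xi$ assigns a shift modulo $q_V$ to each interval of each $V$. The value of $V$ is generated as follows.

1. Its message determines the cell.
2. An interval of that cell is chosen uniformly.
3. The piece is the message number plus the shift of that interval.
4. The value is uniform on that piece.

For a fixed key, the children of $V$ can read its message from its value, so this defines a causal model on $\mathcal G$.

Finally, let each recorded vertex, independently with probability $\rho>0$, ignore these rules and take a uniform value. The law then has a density bounded below by $(\rho/2)^v$. It is within $1/k+v\rho$ of $P$, and the effect is within $2/k+2v\rho$ of $\theta$.

Suppose that $P$ has a density. Let $\bar P_k$ be obtained by averaging it over products of cells, so that $\|\bar P_k-P\|_{\rm TV}\to0$. Take $\rho=0$ for the moment, draw the key uniformly and generate $n$ observations. With probability at least $1-vn^2/w$, no two observations use the same interval number for the same variable. On that event the pieces are independent and uniform, given the cells and intervals, exactly as under $\bar P_k^{\,n}$. Restoring $\rho$, the required total variation distance is at most

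$$n\|\bar P_k-P\|_{\rm TV}+\frac{vn^2}{w}+nv\rho .$$

Take $k$ and $w$ large and $\rho$ small. □

**Proof of theorem 2.3.** For (i), let $\theta$ lie in Eq.(2.1). Theorem 3.3 gives a source model with law $P$ and effect $\theta$. Under each model supplied by Lemma 5.1, an honest set meets $[\theta-\epsilon,\theta+\epsilon]$ with probability at least $1-\alpha$. Hence

$$P^n\big(\hat I\cap[\theta-\epsilon,\theta+\epsilon]\ne\emptyset\big)\ge1-\alpha-\epsilon .$$

Since $\hat I$ is closed, letting $\epsilon\downarrow0$ gives $P^n(\theta\in\hat I)\ge1-\alpha$. Integration over $\theta$ gives the statement about its measure.

For (ii) and (iii), let $\hat P_n$ be the empirical distribution and let $e_n=\sup_P\mathbb E\,d(\hat P_n,P)\le1$. Comparing the two distributions on a grid of mesh $1/k$ gives $e_n\le1/k+(2k^v/n)^{1/2}$ for every $k$, so $e_n\to0$. Put $r_n=\sqrt{e_n}/\alpha$.

Let $\hat I_n$ be the smallest closed interval containing the effects of all regular models whose laws $P'$ satisfy $d(\hat P_n,P')<r_n$. Its endpoints are semicontinuous functions of the sample and hence measurable. By Markov's inequality,

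$$P^n\{d(\hat P_n,P)\ge r_n\}\le\alpha\sqrt{e_n}\le\alpha,$$

so $\hat I_n$ is honest.

Take $Q$ and $\delta$ from the relevant part of Theorem 4.1. By Lemma 5.1, some regular model has a law $P$ with $d(P,Q)\le\delta/2$. Under this model, with probability tending to one, every law used to form $\hat I_n$ is within $2r_n+\delta/2\le\delta$ of $Q$. Every causal model gives a source model, so Theorem 4.1 confines $\hat I_n$ as claimed. □

**Proof of corollary 2.4.** Let $F$ be as in (I). In the absence of side effects, any vertex which reaches a member of $\mathcal D$ also reaches $C$. Hence $F\cap\mathcal D=\emptyset$, and the graph is of type (a) with $A=F^-$.

For a binary outcome, three changes are needed.

- In Eq.(3.1), replace $t_b$ by a Bernoulli variable with mean $t_b$, added to the source at $C$.
- In §4.3, take $c_0,c_1\in\{0,1\}$.
- In Lemma 5.1, let $C$ take its computed binary value without encoding a message. None is needed, because $C$ has no recorded descendants. □

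## 6 Discussion

**Interpretation of the criterion**

In both settings, the no-assumption bounds can be improved exactly when some law rules out the possibility that the sources of the outcome determine the treatment. Condition (I) says that the treatment has a source which cannot be absorbed into a confounder. Condition (II) says that the sources of the treatment cannot be simulated after the treatment has been chosen. The classical instrument is the simplest way of meeting both conditions.

**Role of smoothness**

Theorem 2.3(i) does not contradict the back-door or front-door formulae. It shows that their use with continuous variables rests on further assumptions, such as a parametric form, a known degree of smoothness or a known assignment mechanism. Regular models have positive densities but no common lower bound on them. Such a bound is also a further assumption and is not covered.

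**Strength of the conclusions**

The negative results hold at every law, whereas the positive results assert that informative laws exist. The laws in §4 are designed for the proof, with a rare treatment and deterministic relations. They do not show how much is gained for typical data. For graphs of type (c) only, it has been proved that the sign can be established, but whether arbitrary accuracy is always attainable is left open.

**Discrete variables**

A discrete supplementary variable with children cannot carry arbitrary messages if it is recorded without error, and the criterion does not apply to it. A binary outcome in a graph with side effects is also not covered, because the construction for type (b) needs an outcome with many values.

## Appendix A: Existence of an unavoidable set

The argument uses several independent copies of each source, as in the inflation technique of Wolfe, Spekkens and Fritz (2019), together with a counting bound.

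**Proof of lemma 4.4.** Let $K$ be large in terms of $m$, $\eta$ and $a$, and put

$$t=\lceil(\log K)^2\rceil,\qquad\tau=K^{-1/(2m)},\qquad c=2^{-m-2},\qquad\epsilon=2^{-m-1}\eta .$$

*Choice of $O$.* For each $J\subseteq\mathcal I$ with $r=|J|\ge2$, form $O_J\subseteq[K]^J$ by including each point independently with probability $\epsilon$.

A *$J$-array* is a map $\phi:[t]^J\to[K]^J$ whose $i$th component does not depend on the $i$th coordinate, for each $i\in J$. There are $K^{rt^{r-1}}$ such arrays. Call one *rich* if it takes at least $ct^r$ distinct values. The probability that some rich $J$-array takes no value in $O_J$ is at most

$$\exp\{t^{r-1}(r\log K-\epsilon ct)\},$$

which tends to zero as $K\to\infty$. Also $|O_J|\le2\epsilon K^r$ with probability tending to one.

Fix sets $O_J$ which satisfy this size bound and meet the range of every rich $J$-array. Let $O$ be the set of points of $[K]^{\mathcal I}$ whose projection on some $J$ lies in $O_J$. Then $|O|\le2^{m+1}\epsilon K^m=\eta K^m$.

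Now let $\omega_i$ and $S_i$ be as in the statement, and write $S_J=(S_i)_{i\in J}$. It is enough to find a set $J$ and a rich $J$-array whose values all lie in the support of $S_J$.

*Choice of $J$.* The *$j$-line* through a point $\omega$ is the set of points which agree with it outside coordinate $j$. Let $p_{ij}(\omega)$ be the conditional probability, on that line, that $S_i$ equals $S_i(\omega)$.

Fix $i$ and $s$, let $q=\mathbb P(S_i=s)$, and let

$$A=\{\omega:\ S_i(\omega)=s\ \text{ and }\ p_{ij}(\omega)\ge\tau\text{ for all }j\}.$$

On every $j$-line which meets $A$, the event $\{S_i=s\}$ has conditional probability at least $\tau$. Hence $\mathbb P\{A^{(j)}\}\le q/\tau$. By Eq.(4.2),

$$\mathbb P(A)\le(q/\tau)^{m/(m-1)}\le q\,(aK^{-1/2})^{1/(m-1)} .$$

The sum of these bounds over $s$ and $i$ is at most $1/2$ for large $K$. So, with probability at least $1/2$, every $i$ has an index $j(i)$ with $p_{i,j(i)}(\omega)<\tau$.

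Since $p_{ii}=1$, the map $i\mapsto j(i)$ has no fixed point. It therefore has a cycle $J$ with $|J|\ge2$. Every $j\in J$ equals $j(i)$ for some $i\in J$, so

$$\mathbb P\{S_J=S_J(\omega)\mid j\text{-line through }\omega\}<\tau\qquad\text{for all }j\in J. \tag{A.1}$$

There are fewer than $2^m$ possible sets $J$. Fix one for which Eq.(A.1) holds with probability at least $2^{-m-1}=2c$, and call the points which satisfy it *good*. On any $j$-line with $j\in J$, the good points with a specified value of $S_J$ have total conditional probability less than $\tau$.

*Construction of the array.* Draw the coordinates outside $J$ once, and draw $t$ independent copies of $\omega_j$ for each $j\in J$. Each $z\in[t]^J$ selects one copy of each and so defines a point $\omega^z$. The map $z\mapsto S_J(\omega^z)$ is a $J$-array with values in the support of $S_J$.

With $r=|J|$, the expected number of $z$ for which $\omega^z$ is good is at least $2ct^r$. Let $z\ne z'$ and choose $j$ with $z_j\ne z'_j$. Condition on all draws except the copy of $\omega_j$ used by $z$. This fixes $\omega^{z'}$ and the $j$-line through $\omega^z$. The probability that $\omega^z$ is good and $S_J(\omega^z)=S_J(\omega^{z'})$ is therefore at most $\tau$.

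The number of distinct values is at least the number of good indices minus the number of pairs of good indices with equal values. Its expectation is thus at least

$$2ct^r-t^{2r}\tau\ge ct^r,$$

since $t^m\tau\le c$ for large $K$. Some realisation is therefore a rich array, and one of its values lies in $O_J$. □
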